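# Memory thresholds for change rate inference in dynamic environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

An animal that tracks a changing environment from noisy evidence has to learn how often the environment changes. The ideal observer does so with a memory that grows without bound, and reduced models replace this memory by a few variables. We determine how many are needed. The environment is a discrete-time Markov chain with $N$ states and $k$ unknown rates, where $k=1$ (symmetric) or $k=N(N-1)$ (asymmetric). The rates are drawn from a regular prior that keeps all transition probabilities away from zero. The noise is known and nondegenerate, with any signal-to-noise ratio. The observer stores $d$ real variables and finitely many bits. It updates them by a fixed rule built from arithmetic, exponentials, thresholds, and analytic functions on compact sets. We prove that after $n$ observations its best attainable excess error over the ideal observer is of order $1$ if $d<N-1+k$, of order $1/n$ if $N-1+k\le d<N-1+Nk$, and $n^{-2+o(1)}$ for every larger $d$. The ideal learning curve can thus be matched asymptotically if and only if $d\ge N-1+Nk$. In asymmetric environments this threshold is cubic in $N$, so for large $N$ no such network with a bounded number of variables per population and synapse reaches it.

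## 1 Introduction

The value of an observation depends on how long the world stays the same. Humans and rats discount old evidence faster when their surroundings are more volatile (Behrens et al., 2007; Glaze et al., 2015; Piet et al., 2018). Volatility is rarely announced, so it has to be learned from the same noisy observations that are used to make decisions.

When the transition rates between $N$ states are known, optimal inference needs only the $N-1$ free probabilities of these states (Glaze et al., 2015; Veliz-Cuba et al., 2016). Unknown rates make the problem much larger. Building on Wilson et al. (2010), Radillo et al. (2017) derived an ideal observer that keeps a probability for every combination of state and changepoint counts. Its memory grows with each observation. They proposed two reductions: a closure of the moment hierarchy at first order, and a smaller network whose synaptic weights represent the rates. Both performed well in two-state simulations. This leaves open how close any model of fixed size can come to the ideal observer, and how large it has to be.

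Work on hidden Markov models supplies algorithms. Recursive maximum likelihood propagates the derivative of the belief with respect to every rate (Le Gland and Mevel, 1997; Tadić, 2010). In asymmetric environments this takes order $N^3$ variables, as do online expectation-maximization (Mongillo and Deneve, 2008) and real-time recurrent learning (Williams and Zipser, 1989). Many biologically motivated rules are designed to avoid this cost (Marschall et al., 2020). It is also known that a moment estimate followed by a likelihood correction is statistically efficient (Mattila et al., 2017; Khasminskii and Kutoyants, 2018). These results do not exclude a smaller observer that does equally well by other means.

Classical lower bounds on dimension concern the exact reproduction of a posterior or a function (Koopman, 1936; Abelson, 1980; Ferrante and Runggaldier, 1990), as does recent work on learning states (Jenkinson Alvarez, 2026). Bounds for approximate inference usually count bits (Berg et al., 2023). A reduced observer has real variables, may be inexact at every step, and is judged only by its choices.

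We show that the attainable performance of such observers changes at exactly two sizes. The first is the size of a network with a belief and one weight per rate. The second is the size of a first-order moment closure. At the second size an observer can match the ideal learning curve, and no further variables improve the exponent of its excess error. The lower bounds allow thresholds, internal noise, time-dependent gains, and unstable dynamics. They require a regularity condition on the update rule, given in Section 3. To our knowledge they are the first to show that the memory of recursive maximum likelihood is necessary for efficient learning of transition rates.

## 2 Optimal evidence accumulation with known and unknown rates

The state $H_n\in\{1,\dots,N\}$, $N\ge2$, is a Markov chain with $H_1$ uniform. Its transition matrix $Q$ has entries $\epsilon^{ij}=\mathrm P(H_n=i\mid H_{n-1}=j)$ and depends on $\theta\in\mathbb R^k$. We treat both environments of Radillo et al. (2017):

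- In a *symmetric* environment, $k=1$ and $\epsilon^{ij}=\theta/(N-1)$ for $i\ne j$.
- In an *asymmetric* environment, $k=N(N-1)$ and $\theta$ lists the off-diagonal entries.

Fix $0<\kappa<1/N$. Let $\Theta$ and $\Theta'$ be the sets of $\theta$ for which all entries of $Q$ are at least $\kappa$ and $\kappa/2$, respectively.

Observations are independent given the states, with known density $f^i$ in state $i$. We take the observation $\xi_n\in\mathbb R^{N-1}$ to be the vector of log-likelihood ratios, so that $f^i(\xi)=\exp(\xi^i)f^N(\xi)$ with the convention $\xi^N=0$. We make two assumptions.

**(A1)** The density $f^N$ is positive and continuous. In every state, each difference $\xi^i-\xi^j$, $i\neq j$, has a locally bounded density.

**(A2)** The rates have a prior density $\pi$ that is $C^1$ on $\mathbb R^k$, vanishes outside $\Theta$, and satisfies $\int|\nabla\pi|^2/\pi<\infty$.

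Assumption (A1) holds for Gaussian measurements with a common nonsingular covariance and affinely independent means. For two states this covers every finite, positive signal-to-noise ratio.

We write $\mathrm P_\theta$ and $\mathbb E_\theta$ when the rates are fixed, $\mathrm P$ and $\mathbb E$ when they are drawn from $\pi$, and $\mathbb E_n=\mathbb E[\,\cdot\mid\xi_{1:n}]$. The whole state path is $H$, the vector of ones is $\mathbf 1$, and the $i$th unit vector is $\mathbf 1_i$. The positive constants $c$, $C$, and $\rho<1$ do not depend on $n$ and may change between lines.

**Known rates.** Let $\Lambda(\xi)=\mathrm{diag}(\exp\xi^1,\dots,\exp\xi^N)$. The *belief* $q_n(\theta)=\mathrm P_\theta(H_{n+1}=\cdot\mid\xi_{1:n})$ starts at $q_0=\mathbf 1/N$ and obeys

$$q_n=\Psi_\theta(q_{n-1},\xi_n),\qquad \Psi_\theta(q,\xi)=\frac{Q\Lambda(\xi)q}{\mathbf 1^T\Lambda(\xi)q}.\tag{1}$$

The best guess of $H_{n+1}$ is $h(q_n,\xi_{n+1})$, where $h(q,\xi)=\arg\max_i q^i\exp\xi^i$.

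**Unknown rates.** Up to a factor independent of $\theta$, the likelihood is $L_n(\theta)=\prod_{j\le n}\mathbf 1^T\Lambda(\xi_j)q_{j-1}(\theta)$. The ideal observer chooses $h(\bar q_n,\xi_{n+1})$, where

$$\bar q_n=\mathbb E_n[q_n(\theta)]=\frac{\int q_nL_n\pi\,d\theta}{\int L_n\pi\,d\theta}.\tag{2}$$

Summing over changepoint counts is one way to evaluate this integral.

**Sensitivity to the rates.** We call the $N\times k$ matrix $\eta_n=\nabla_\theta q_n$ the *eligibility trace*, and $S_n=\nabla_\theta\log L_n$ the *score*. Differentiating Eq. (1) gives an update for $u_n=(q_n,\eta_n)$ and for $S_n$:

$$u_n=U_\theta(u_{n-1},\xi_n),\qquad S_n=S_{n-1}+s(u_{n-1},\xi_n),\tag{3}$$

$$U_\theta(u,\xi)=\big(\Psi_\theta,\ \partial_\theta\Psi_\theta+\partial_q\Psi_\theta\,\eta\big),\qquad s(u,\xi)=\frac{\eta^T\Lambda(\xi)\mathbf 1}{q^T\Lambda(\xi)\mathbf 1}.$$

We abbreviate $s_n(\theta)=s(u_{n-1}(\theta),\xi_n)$. In every pair $u=(q,\eta)$ below, $q$ is a probability vector with entries at least $\kappa/2$, and the columns of $\eta$ sum to zero. The triple $(q,\eta,S)$ therefore has $N-1+Nk$ free coordinates.

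We will use the following forms of the well-known forgetting property of filters (Le Gland and Mevel, 2000). They are proved in Appendix A.1.

**Lemma 1.** *The following hold uniformly over parameters in $\Theta'$.*

*(i) Let $u_n,u_n'$ follow Eq. (3) with the same observations, using parameters $\theta_j,\theta_j'$ at step $j$ and starting in a bounded set. Both remain bounded, and*

$$|u_n-u_n'|\le C\rho^n|u_0-u_0'|+C\sum_{j\le n}\rho^{n-j}|\theta_j-\theta_j'|.$$

*The function $s$ is bounded and Lipschitz on bounded sets of $u$, uniformly in $\xi$.*

*(ii) The functions $q_n(\theta)$, $s_n(\theta)$, and their derivatives of any fixed order are uniformly bounded. They change by at most $C\rho^m$ when all but the last $m$ observations are deleted.*

*(iii) We have $\mathbb E_\theta[\eta_n^T\eta_n\mid H,\xi_{1:n-1}]\succeq c\,\mathrm{Id}$. The Fisher information $I(\theta)=\lim\mathbb E_\theta[s_ns_n^T]$ is positive definite and real analytic near $\Theta'$.*

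*(iv) Let $X_n(\xi_{1:n})$ be uniformly bounded and have the deletion property in (ii). Then $\bar X=\lim\mathbb E_\theta X_n$ exists, and $X_n-\bar X=D_n+b_{n-1}-b_n$. Here $b_n$ is bounded, and $D_n$ is a bounded $\mathrm P_\theta$-martingale difference for $\mathcal F_n=\sigma(H_{1:n},\xi_{1:n})$.*

## 3 Observers with a fixed number of variables

A single real number can store a whole history in its digits, so a count of variables needs a restriction on the update rule. We call a set or function *tame* if it is definable in the structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1994). This includes everything computed by a fixed finite number of arithmetic operations, exponentials, logarithms, comparisons, and evaluations of analytic functions on compact boxes. Finite networks of sigmoidal, rectifying, or threshold units are tame. A family is tame if it is jointly tame in its argument and a finite-dimensional parameter.

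An *observer with $d$ variables* has a memory $z_n\in\mathbb R^d\times\mathcal S$, where $\mathcal S$ is a finite set of labels and $z_0$ is fixed. Its memory and choices obey

$$z_n=F(z_{n-1},\xi_n,\omega_n),\qquad \hat H_{n+1}=G(z_n,\xi_{n+1},\omega_{n+1}),\tag{4}$$

with $F$ and $G$ tame. The vectors $\omega_n$ have a fixed dimension. They form any sequence $\omega$, deterministic or random, that is independent of the rates, states, and observations. They can describe a clock, decaying learning rates, or internal noise.

Let $R_n\geq0$ be the probability that the observer misidentifies $H_{n+1}$, minus the same probability for the ideal observer. Let $R_n^*$ be the ideal observer's error probability minus that of an observer who knows $\theta$. Thus $R_n^*$ is the ideal learning curve, and $R_n^*+R_n$ is the learning curve of the reduced observer. Set

$$d_1=N-1+k,\qquad d_2=N-1+Nk.$$

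**Theorem 1.** *Assume (A1) and (A2), and consider observers of the form (4).*

*(a) If $d<d_1$, every observer has $\liminf R_n>0$.*

*(b) If $d<d_2$, every observer has $\liminf nR_n>0$. Some observer with $d_1$ variables has $R_n=O(1/n)$.*

*(c) For any finite $d$, every observer has $\liminf n^2R_n>0$. Some observer with $d_2$ variables has $R_n=O(n^{-2}\log^6n)$.*

*Moreover, $c/n\le R_n^*\le C/n$ for large $n$. Hence the ratio of the two learning curves can tend to one if and only if $d\ge d_2$.*

| Environment | $d_1$ | $d_2$ |
|---|---|---|
| 2 states, symmetric | $2$ | $3$ |
| 2 states, asymmetric | $3$ | $5$ |
| $N$ states, symmetric | $N$ | $2N-1$ |
| $N$ states, asymmetric | $N^2-1$ | $(N-1)(N^2+1)$ |

The same threshold governs estimation of the rates. We call estimates $\hat\theta_n$ *efficient at $\theta$* if $\sqrt n(\hat\theta_n-\theta)-I(\theta)^{-1}S_n(\theta)/\sqrt n\to0$ in $\mathrm P_\theta$-probability. This is the usual characterization of regular estimates that attain the Cramér–Rao bound (van der Vaart, 1998, Chapter 8).

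**Theorem 2.** *Assume (A1). Some observer with $d_2$ variables holds an estimate that is efficient at every $\theta\in\Theta$. If an observer of the form (4) has $d<d_2$, then no sequence of measurable functions of $z_n$ is efficient at any $\theta\in\Theta$ for which $Q$ is invertible.*

Radillo et al. (2017) used a flat prior, which does not satisfy (A2). Appendix A.6 shows what carries over.

**Proposition 3.** *Assume (A1), and let the prior be uniform on all symmetric, or all asymmetric, transition matrices. Denote the ideal belief by $\bar q_n^{\,\mathrm{flat}}$. The three lower bounds on $R_n$ in Theorem 1 still hold. For any compact set $\Theta_0$ on which $Q$ has positive entries, there are observers with $d_1$ and $d_2$ variables whose beliefs $\hat q_n$ make $\int_{\Theta_0}\mathbb E_\theta|\hat q_n-\bar q_n^{\,\mathrm{flat}}|^2d\theta$ equal to $O(1/n)$ and $O(n^{-2}\log^6n)$, respectively.*

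The proofs work with beliefs rather than choices. The next lemma, proved in Appendix A.2, connects the two.

**Lemma 2.** *(i) An observer who chooses $h(\hat q_n,\xi_{n+1})$, where $\hat q_n$ has entries at least $\kappa/2$, has $R_n\le C\,\mathbb E|\hat q_n-\bar q_n|^2$.*

*(ii) For every observer there are a tame function $\Gamma$ and an independent random vector $\omega'$ such that the probability vector $\hat q_n=\Gamma(z_n,\omega_{n+1},\omega')$ satisfies $R_n\ge c\,\mathbb E|\hat q_n-\bar q_n|^2$.*

*(iii) $R_n^*$ lies between two positive constant multiples of $\mathbb E|\bar q_n-q_n(\theta)|^2$.*

## 4 Reduced observers that learn the transition rates

### 4.1 One variable for each rate

The rates can be read from correlations between successive observations, as in the method of moments (Mattila et al., 2017). Choose $N$ small disjoint cubes around points at which the vectors $(f^1,\dots,f^N)$ are linearly independent. Combining their indicators gives a step function $\zeta$ with values in $\mathbb R^N$ and $\int\zeta f^i=\mathbf 1_i$ for all $i$. The mean of $\zeta(\xi_n)\zeta(\xi_{n-1})^T$ then tends to $Q\,\mathrm{diag}(\nu)$, where $\nu$ is the stationary distribution.

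In a symmetric environment, let $\psi_n$ be the trace of $\zeta(\xi_n)\zeta(\xi_{n-1})^T$, whose mean is $1-\theta$. In an asymmetric environment, let $\psi_n$ be its orthogonal projection onto the matrices whose entries sum to one and whose row sums equal the corresponding column sums. This affine space contains $Q\,\mathrm{diag}(\nu)$ and has dimension $k$. We take $\psi_1$ to be a constant.

In both cases a tame, locally Lipschitz map $\chi$ with values in $\Theta$ sends the limiting mean of $\psi_n$ to $\theta$. In the asymmetric case it divides each column by the larger of its sum and $\kappa$, and projects onto $\Theta$. Let $\tilde\theta$ be the value of $\chi$ at the average of $m$ consecutive $\psi_j$. Lemma 1(iv) and Azuma's inequality give

$$\mathrm P_\theta(|\tilde\theta-\theta|>\delta)\le C\exp(-cm\delta^2),\qquad\theta\in\Theta,\ \delta>0.\tag{5}$$

The first observer stores the running average of $\psi_j$, which yields an estimate $\tilde\theta_n$, and the belief $\hat q_n=\Psi_{\tilde\theta_{n-1}}(\hat q_{n-1},\xi_n)$. Its label holds $\zeta(\xi_n)$, so it has $d_1$ variables. Lemma 1(i) and Eq. (5) give $\mathbb E|\hat q_n-q_n(\theta)|^2\le C/n$. By Jensen's inequality the same bound holds with $\bar q_n$ in place of $q_n(\theta)$. Lemma 2(i) gives the upper bound in Theorem 1(b).

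### 4.2 Weights with eligibility traces

The second observer stores a pair $\hat u_n=(\hat q_n,\hat\eta_n)$ and an estimate $\hat\theta_n$, which makes $d_2$ variables. An ordinary step is one of recursive maximum likelihood:

$$\hat u_n=U_{\hat\theta_{n-1}}(\hat u_{n-1},\xi_n),\qquad \hat\theta_n^+=\hat\theta_{n-1}+\frac1nI(\hat\theta_{n-1})^{-1}s(\hat u_{n-1},\xi_n).\tag{6}$$

This rule alone could settle at a false maximum, and there are no spare variables with which to check it. The observer therefore borrows the trace variables from time to time.

Fix a small $\delta>0$ and a finite $\delta$-net in $\Theta$. The label holds $\zeta(\xi_n)$ and a point $\gamma_n$ of the net. Initially $\hat u_0=(q_0,0)$ and $\hat\theta_0=\gamma_0$. For $j\ge5$, the steps $2^j<n\le2^j+j^2$ form a *pause*. During a pause, the belief is updated as usual, $\hat\theta_n^+=\hat\theta_{n-1}$, and $k$ of the trace variables accumulate $\psi_n$. At its last step, $\gamma_n$ moves to the net point nearest the resulting estimate $\tilde\theta$, and $\hat\eta_n$ is set to zero.

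At every step, $\hat\theta_n=\hat\theta_n^+$ unless $|\hat\theta_n^+-\gamma_n|>5\delta$. In that case $\hat\theta_n$ is *reset* to $\gamma_n$. For small $\delta$ the estimate stays in $\Theta'$. The observer is tame because $I^{-1}$ is analytic near $\Theta'$.

**Proposition 4.** *Let $e_n=\hat\theta_n-\theta$. If $\delta$ is small enough, then for $n\ge2$ and uniformly in $\theta\in\Theta$, with norms in $L^p(\mathrm P_\theta)$,*

$$\|e_n\|_4\le\frac C{\sqrt n},\qquad\big\|ne_n-I(\theta)^{-1}S_n(\theta)\big\|_2\le C\log^3n,\qquad\|\hat q_n-q_n(\hat\theta_n)\|_2\le\frac Cn.\tag{7}$$

*Proof.* **Dynamics between resets.** Put $g_j=I^{-1}s_j$, viewed as a function of the parameter, and $e_n^+=\hat\theta_n^+-\theta$. Since $s_j$ is the score of a conditional density, $g_j(\theta)$ is a martingale difference for the observations, and $\mathbb E_\theta\nabla s_j=-\mathbb E_\theta s_js_j^T$. Thus $\mathbb E_\theta\nabla g_j(\theta)\to-\mathrm{Id}$, and Lemma 1(iv) gives

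$$\nabla g_j(\theta)+\mathrm{Id}=D_j+b_{j-1}-b_j.$$

The process $M_n=\sum_{j\le n}[g_j(\theta)+D_je_{j-1}]$ is a sum of two martingales with bounded increments.

Suppose that no reset occurs strictly between times $r\geq1$ and $n$. In that interval the estimate moves by $O(1/j)$ at step $j$. Let $j\in(r,n]$ be an ordinary step, and let $r'$ be the later of $r$ and the end of the last pause before $j$. By Lemma 1(i), $\hat u_{j-1}$ is within $C(1/j+\rho^{j-r'})$ of $u_{j-1}(\hat\theta_{j-1})$. Therefore

$$je_j^+-(j-1)e_{j-1}=e_{j-1}+g_j(\hat\theta_{j-1})+O(1/j+\rho^{j-r'}).$$

During a pause this holds with error $O(1)$, and pauses occupy $O(\log^3n)$ of the first $n$ steps. We expand $g_j$ about $\theta$ and sum over $j$. Summation by parts shows that $\sum_j(b_{j-1}-b_j)e_{j-1}=O(\log n)$. This leaves

$$\big|ne_n^+-re_r-(M_n-M_r)\big|\le C_0\sum_{j=r}^{n-1}|e_j|^2+C_1\log^3n.\tag{8}$$

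The constant $C_0$ comes from the second derivatives of $g_j$ on $\Theta'$ and does not depend on $\delta$. We require $49C_0\delta\le1/2$.

**Resets stop.** Let $\tau_0$ be the end of the first pause such that it and all later pauses yield $|\tilde\theta-\theta|\le\delta$. By Eq. (5), $\mathrm P_\theta(\tau_0>2^{j+1})\le C\exp(-cj^2)$. Let $\tau\geq\tau_0$ be the first time such that

$$2\max_{j\le n}|M_j|+C_1\log^3n\le\delta n/2\qquad\text{for all }n>\tau.$$

By Azuma's inequality, every moment of $\tau$ is bounded uniformly in $\theta$.

From time $\tau$ on, $|\gamma_n-\theta|\le2\delta$ and $|e_n|\le7\delta$, and a reset requires $|e_n^+|>3\delta$. For $r\ge\tau$, Eq. (8) gives

$$|e_n^+|\le\frac rn|e_r|+\delta.$$

If a reset occurs at some $r\in(\tau,4\tau]$, then $|e_r|\le2\delta$, and this inequality excludes any later reset. Otherwise we take $r=\tau$ and find $|e_n^+|<3\delta$ for $n>4\tau$. In either case there is no reset after $\sigma=4\tau$.

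**Size of the error.** We apply Eq. (8) with $r=\sigma$, and use boundedness of $e_n$ and of the increments of $M_n$ when $n\le\sigma$:

$$|ne_n-M_n|\le C\sigma+C_1\log^3n+C_0\sum_{\sigma\le j<n}|e_j|^2.\tag{9}$$

In the last sum $C_0|e_j|\le1/4$. Hence $n\|e_n\|_4\le C\sqrt n+\frac14\sum_{1\le j<n}\|e_j\|_4$, and induction gives $\|e_n\|_4\le2C/\sqrt n$. It follows that the last sum in Eq. (9) and $\sum_{j\le n}D_je_{j-1}$ both have $L^2$ norm $O(\log n)$. Since $\sum_{j\le n}g_j(\theta)=I^{-1}S_n$, the second bound follows. Finally, Lemma 1(i) gives $|\hat q_n-q_n(\hat\theta_n)|\le C/n$ when $\sigma\le n/2$, and $\mathrm P_\theta(\sigma>n/2)\le C/n^2$. ∎

This proves the first statement of Theorem 2.

### 4.3 Comparison with the ideal observer

We now draw $\theta$ from the prior and integrate by parts, as in the van Trees inequality (Gill and Levit, 1995). Define the vector $J$ by $J_a=\pi^{-1}\sum_b\partial_b[\pi(I^{-1})_{ab}]$. By (A2), $\mathbb E|J|^2<\infty$. Since $L_nS_n=\nabla L_n$ and $\hat\theta_n$ depends only on the observations,

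$$\mathbb E_n[I^{-1}S_n]=-\mathbb E_nJ,\qquad\mathbb E_n[I^{-1}S_ne_n^T]=\mathbb E_n[I^{-1}]-\mathbb E_n[Je_n^T].$$

Combining these identities with Eq. (7) and the Lipschitz continuity of $I^{-1}$ gives, under $\mathrm P$,

$$\|\mathbb E_ne_n\|_2\le\frac{C\log^3n}n,\qquad n\,\mathbb E_n[e_ne_n^T]\to I(\theta)^{-1}\ \text{ in }L^1.\tag{10}$$

Expanding $q_n(\theta)$ about $\hat\theta_n$ in Eq. (2) yields

$$\bar q_n=q_n(\hat\theta_n)-\eta_n(\hat\theta_n)\,\mathbb E_ne_n+O(\mathbb E_n|e_n|^2).$$

By Eqs. (7) and (10), $\|\hat q_n-\bar q_n\|_2\le Cn^{-1}\log^3n$. Lemma 2(i) gives the upper bound in Theorem 1(c).

Expanding $q_n(\hat\theta_n)$ about $\theta$ also describes the ideal observer itself:

$$\Big\|\bar q_n-q_n(\theta)-\frac1n\eta_n(\theta)I(\theta)^{-1}S_n(\theta)\Big\|_2\le\frac{C\log^3n}n.\tag{11}$$

Here $S_n$ may be replaced by $S_{n-1}$, whose mean square is of order $n$. Lemmas 1(iii) and 2(iii) then show that $R_n^*$ is of order $1/n$.

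## 5 Limits on the performance of reduced observers

We now fix an arbitrary observer. Let $\hat q_n$ be the belief given by Lemma 2(ii), and include $\omega'$ in $\omega$. Choose a closed ball $\mathcal O$ on which $\pi>0$ and $Q$ is invertible. It is enough to prove the lower bounds of Theorem 1 for

$$\mathcal E_n=\mathbb E\big[|\hat q_n-\bar q_n|^2;\ \theta\in\mathcal O\big].$$

Tameness enters through the following lemma, proved in Appendix A.3. Its second part says that a small memory must confuse a substantial set of histories with histories a fixed distance away.

**Lemma 3.** *Let $B\subset\mathbb R^D$ be a closed cube.*

*(i) For a tame family of sets $Z_a\subset B$, the $\delta$-neighborhood of $Z_a$ has volume at most $\mathrm{vol}\,Z_a+C\delta$, for all $a$ and $\delta\le1$.*

*(ii) For a tame family of maps $\Phi_a:B\to\mathbb R^d\times\mathcal S$ there is $c>0$ with the following property. For every $a$ and every linear subspace $Y\subset\mathbb R^D$ of dimension greater than $d$, there are an open cube $B_0\subset B$ of volume at least $c$ and a diffeomorphism $T$ of $B_0$ onto a subset of $B$, such that $\det DT\ge1/2$ and*

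$$\Phi_a(Tx)=\Phi_a(x),\qquad Tx-x\in Y,\qquad|Tx-x|\ge c.$$

For any function $X$ and constant $b$, a change of variables then gives

$$\int_{B_0}|X(Tx)-X(x)|^2dx\le6\int_B|X(x)-b|^2dx.\tag{12}$$

### 5.1 Fewer than $d_1$ variables

Suppose that $d<d_1$ and $\mathcal E_n\to0$ along a subsequence. By Eq. (11), $\hat q_n-q_n(\theta)\to0$ in probability on $\{\theta\in\mathcal O\}$ along this subsequence. We show that both the rates and the belief could then be read from the memory.

Choose $N+1$ small cubes such that, for any points $y_0,\dots,y_N$ taken one from each, every $N$ of the vectors $\Lambda(y_l)\mathbf 1$ are linearly independent. Draw these points uniformly and independently of everything else. The conditional density of $\xi_n$, given the past and $\theta$, is bounded below on the cubes. The value of $\hat q_n$ obtained by substituting $y_l$ for $\xi_n$ therefore approaches $\Psi_\theta(q_{n-1},y_l)$ in probability, for each $l$.

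By Eq. (1), $\Psi_\theta(q,y)$ is the image of $\Lambda(y)\mathbf 1$ under the invertible projective map with matrix $Q\,\mathrm{diag}(q)$. Such a map is determined by its values at $N+1$ points in general position, through rational formulas that are continuous near any such configuration. The entries of the matrix sum to one, which fixes its scale. Its column sums give $q$, and hence $Q$.

We thus obtain a tame function $\mathcal T(z_{n-1},a)\in\mathbb R^{d_1}$ that approaches $(\theta,q_{n-1}(\theta))$ in probability on $\{\theta\in\mathcal O\}$. The parameter $a=(\omega_n,\omega_{n+1},\omega',y_0,\dots,y_N)$ is independent of that pair.

For each $a$, the image of $\mathcal T(\cdot,a)$ has dimension at most $d$, and so has zero volume. On the other hand, $q_{n-1}=Qp$, where the log odds of $p$ equal $\xi_{n-1}$ plus the bounded log odds of $q_{n-2}$. The law of $(\theta,q_{n-1}(\theta))$ on $\{\theta\in\mathcal O\}$ therefore has a density bounded below on some fixed cube, uniformly in $n$. By Lemma 3(i) there is $\delta>0$ such that, for all $a$, at least half of this cube lies farther than $\delta$ from the image. This contradiction proves Theorem 1(a).

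### 5.2 Fewer than $d_2$ variables

By Eq. (11), the ideal belief depends on the accumulated score. We show that an observer with $d<d_2$ loses a fixed amount of the score's variance in every short window of time.

Two facts about Eq. (3) are needed, for a fixed $\theta\in\Theta$. The first is that a block of observations moves all $d_2$ coordinates of $(q,\eta,S)$ independently. Let $W_u(x)\in\mathbb R^{d_2}$ be the triple reached from $(u,0)$ after a block $x$ of $m$ observations.

**Lemma 4.** *If $Q$ is invertible, there are $m$ and $x_0\in\mathbb R^{m(N-1)}$ such that $DW_u(x_0)$ has rank $d_2$ for every $u$.*

The second is that every coordinate matters for the future score. Start Eq. (3) from two triples, apply the same observations $y_1,y_2,\dots$ to both, and let $\Delta_t$ be the difference of the scores after $t$ steps.

**Lemma 5.** *For every compact set of pairs of distinct triples there is $c>0$ with the following property. For each pair there are a unit vector $v$ and a set $A$, of probability at least $c$ given any states, such that $v\cdot\Delta_t\ge c$ whenever $(y_1,y_2)\in A$, for all $t\ge2$ and all later observations.*

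The proofs are in Appendices A.4 and A.5.

**Proposition 5.** *Let $d<d_2$, and let $\theta\in\Theta$ have invertible $Q$. There is $c>0$ such that, for all large $n$ and every measurable $V$,*

$$\mathbb E_\theta\big|V(z_n,H,\omega)-S_n(\theta)\big|^2\ge cn.$$

*Proof.* The pairs $u_r(\theta)$ lie in a compact set. For $u$ in this set, let $Y_u$ be the orthogonal complement of $\ker DW_u(x_0)$, which has dimension $d_2$. By compactness there is a cube $B$ around $x_0$ such that, for all these $u$,

$$|W_u(x')-W_u(x)|\ge c|x'-x|\qquad\text{if }x,x'\in B\text{ and }x'-x\in Y_u.\tag{13}$$

We condition on $H$ and $\omega$, which makes the observations independent. We may assume that $X=V-S_n$ is square integrable. Divide the first $n$ steps into $\lfloor n/(m+2)\rfloor$ windows of length $m+2$. The conditional means of $X$, given the observations up to the end of each window, form a martingale. It suffices to bound the conditional variance of each increment below by one positive constant.

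Consider a window that begins after time $r$, and fix $\xi_{1:r}$. Let $x$ be its first $m$ observations and $y$ its last two. Let $\tilde X(x,y)$ be the conditional mean of $X$ at its end. We have $z_{r+m}=\Phi_a(x)$ with $a=(z_r,\omega_{r+1},\dots,\omega_{r+m})$, and this tame family is the same for all windows. Apply Lemma 3(ii) with $Y=Y_{u_r}$.

For $x\in B_0$, replacing $x$ by $Tx$ leaves the memory unchanged from time $r+m$ on. It therefore changes $X$ only through $S_n$. By Eq. (13), the triples $W_{u_r}(x)$ and $W_{u_r}(Tx)$ are bounded and at least a fixed distance apart. By Lemma 5, for $y$ in a set of probability at least $c$, the change in $S_n$ is at least $c$ in one direction, whatever the later observations are. Averaging over those observations gives

$$|\tilde X(Tx,y)-\tilde X(x,y)|\ge c$$

for almost every such $(x,y)$. The density of $x$ is bounded below on $B$. Integrating Eq. (12) over $y$ now bounds the conditional variance of $\tilde X$ below. The bound does not depend on the window, the past, $H$, $\omega$, or $V$. ∎

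**Estimates of the rates.** Suppose that functions $\hat\theta_n$ of $z_n$ were efficient at such a $\theta$. Project $\sqrt n\,I(\theta)(\hat\theta_n-\theta)$ onto the ball of radius $K$. The fourth moment of $S_n/\sqrt n$ is bounded, so the mean square distance between this projection and $S_n/\sqrt n$ is at most $C/K^2+o(1)$. For large $K$ this contradicts Proposition 5, which completes the proof of Theorem 2.

**Choices.** Fix $\theta\in\mathcal O$ and put $r=n-\lceil\sqrt n\rceil$. Let $(\tilde q,\tilde\eta)$ be the known-rate pair computed from $\xi_{r+1:n}$ alone. By Lemma 1(ii) and the martingale property of the score,

$$q_n+\tfrac1n\eta_nI^{-1}S_n=\tilde q+\tfrac1n\tilde\eta I^{-1}S_r+O(n^{-3/4})\qquad\text{in }L^2(\mathrm P_\theta).$$

The belief $\hat q_n$ is a function of $z_r$, $\omega$, and $\xi_{r+1:n}$. Given $H$ and $\omega$, these last observations are independent of $(z_r,S_r)$. With $S^\circ=S_r-\mathbb E_\theta[S_r\mid z_r,H,\omega]$, orthogonal projection gives

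$$\mathbb E_\theta\big|\hat q_n-\tilde q-\tfrac1n\tilde\eta I^{-1}S_r\big|^2\ge\frac{\mathbb E_\theta|\tilde\eta I^{-1}S^\circ|^2}{n^2}\ge\frac{c\,\mathbb E_\theta|S^\circ|^2}{n^2}\ge\frac{c(\theta)}n$$

for large $n$. The second inequality uses Lemma 1(iii), and the third uses Proposition 5. Fatou's lemma in $\theta$ and Eq. (11) give $\liminf n\mathcal E_n>0$. This proves the lower bound in Theorem 1(b).

### 5.3 Any finite number of variables

Evidence that is discarded early acts like a change of prior, which shifts the ideal belief by order $1/n$. We first show that a finite memory has to discard something.

**The function $q_m(\cdot)$ determines $\xi_{1:m}$.** Both environments contain the matrices $Q=\lambda\,\mathrm{Id}+(1-\lambda)\mathbf 1\mathbf 1^T/N$, $0\le\lambda<1$. For these, $q_m=\lambda p_m+(1-\lambda)\mathbf 1/N$, where $p_m\propto\Lambda(\xi_m)q_{m-1}$. Thus $q_m(\cdot)$ determines $p_m(\cdot)$, by continuity also at $\lambda=0$. There $q_{m-1}$ is uniform, so $p_m$ reveals $\xi_m$. We can then recover $q_{m-1}(\cdot)$ and repeat. Since $q_m$ is rational in $\theta$, two different blocks give different values of $q_m(\theta)$ for almost every $\theta$.

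**Two histories with the same memory.** By Fatou's lemma we may fix $\omega$. Take $m$ with $m(N-1)>d$, and apply Lemma 3(ii) to the map $x=\xi_{1:m}\mapsto z_m$ on the unit cube. For $x\in B_0$, a prime denotes a quantity computed with $Tx$ in place of $x$. Then $\hat q_n'=\hat q_n$ for $n\geq m$. The replacement changes the joint density of $(\theta,\xi_{1:n})$ by a factor bounded above and below. As in Eq. (12),

$$\mathcal E_n\ge c\,\mathbb E\big[|\bar q_n'-\bar q_n|^2;\ \theta\in\mathcal O,\ x\in B_0\big].\tag{14}$$

The ratio $\ell_n=L_n'/L_n$ is bounded above and below. By Lemma 1(ii), $\nabla\log\ell_n=S_n'-S_n$ and its derivative are bounded, and $q_n'-q_n=O(\rho^n)$. Eq. (2) gives

$$\bar q_n'-\bar q_n=\frac{\mathbb E_n[q_n\ell_n]-\mathbb E_n[q_n]\,\mathbb E_n[\ell_n]}{\mathbb E_n[\ell_n]}+O(\rho^n).$$

We expand $q_n$ and $\ell_n$ about the estimate $\hat\theta_n$ of Section 4.2. The numerator equals $\eta_n(\hat\theta_n)\,\mathrm{Cov}_n(\theta)\,\nabla\ell_n(\hat\theta_n)+O(\mathbb E_n|e_n|^3)$, where $\mathrm{Cov}_n$ is the posterior covariance. Eqs. (7) and (10) show that, in probability on $\{x\in B_0\}$,

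$$n(\bar q_n'-\bar q_n)-\eta_n(\theta)I(\theta)^{-1}\big[S_{n-1}'(\theta)-S_{n-1}(\theta)\big]\to0.$$

The second term is bounded. Eq. (14) and Lemma 1(iii) therefore imply

$$\liminf n^2\mathcal E_n\ge c\,\liminf\mathbb E\big[|S_{n-1}'-S_{n-1}|^2;\ \theta\in\mathcal O,\ x\in B_0\big].$$

For each $x\in B_0$ and almost every $\theta$, the two triples at time $m$ are distinct. Lemma 5, applied to this single pair, bounds the conditional expectation given $(\theta,x)$ away from zero for all large $n$. By Fatou's lemma the right side is positive. This completes the proof of Theorem 1.

## 6 Moment closures and neural populations with plasticity

**Moment closures.** A first-order closure keeps the posterior probability of each state, and the first moments of the rates on each state. These are $N-1+Nk=d_2$ free numbers. For two symmetric states they are the variables $\bar{\mathrm P}^\pm$ and $\bar A^\pm$ of Radillo et al. (2017). By Theorem 1, a model of this size can match the ideal learning curve, and a smaller one cannot. Tame closures of higher order cannot improve on the exponent $2$. The theorem concerns the size of a closure. It does not assert that the particular equations of Radillo et al. (2017) attain the bound.

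**Plastic networks.** Consider a tame, discrete-time network with $N$ populations and $N^2$ synapses, each carrying at most $b$ variables. These could be activities, weights, local traces, or concentrations of plasticity agents. In an asymmetric environment with $N\ge b+2$,

$$b(N^2+N)<(N-1)(N^2+1)=d_2.$$

Whatever its plasticity rule, the network's learning curve then eventually exceeds the ideal one by a factor greater than one. The obstacle is the amount of storage, and it remains if every unit can read every variable.

**Slow consolidation.** Suppose that the observer also has a store of unlimited size, which can supply parameters to $F$ and $G$ at any time. Suppose that the store is rewritten, as any measurable function of its contents and $z_n$, only at a fixed set of times of density zero. The proof of Proposition 5 applies to all windows that contain no such time, with $V$ allowed to depend on the store. The lower bounds in Theorems 1(b) and 2 therefore still hold. Rarely updated memory cannot replace any of the $d_2$ variables.

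## 7 Discussion

The ideal observer of a changing environment has no exact description of fixed size, but its performance can be approached in two stages. A belief and one variable per rate are enough to reach the ideal accuracy eventually. Reaching it at the ideal speed takes as many additional variables as there are derivatives of the belief with respect to the rates. The reason is that a short run of observations can move all these quantities independently, and each of them affects how later evidence bears on the rates. A smaller memory makes a small error in every window, and the variances of these errors add.

The lower bounds depend on the observer through their constants. We do not claim that the loss below $d_2$ is bounded away from zero over all observers of a given size, so a small network may still be hard to tell from the ideal observer in an experiment. The bounds in Theorem 1(c) differ by a power of $\log n$. The upper bounds use known noise and transition probabilities bounded away from zero, and they rely on a clock. The pauses and resets of Section 4.2 serve to guarantee convergence, and are not proposed as a neural mechanism.

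We have not treated the continuum limit, or observations whose log-likelihood ratios lie in a set of lower dimension. It would also be useful to know the best constant attainable between the two thresholds by smooth, local rules. That constant would determine how many trials are needed to distinguish a plastic network from an ideal learner.

## Appendix

### A.1 Forgetting of old observations

(i) Use the coordinates $x=\log q$ modulo constants, with norm $\max_{i,j}|x^i-x^j|$. Eq. (1) becomes $x\mapsto\varphi_\theta(x+\xi)$, where $\varphi_\theta(y)=\log(Qp)$ and $p$ is the probability vector proportional to $\exp y$. This map and its derivatives in $(\theta,y)$ are bounded uniformly in $y$.

Modulo constants, its Jacobian in $y$ has entries $\epsilon^{ij}p^j/(Qp)^i\ge\kappa p^j/2$, and its rows sum to one. It therefore contracts the norm by the factor $1-\kappa/2$, on real and complex vectors. The trace obeys an affine recursion with the same contraction and with bounded, Lipschitz coefficients. Iterating both recursions gives the bound for any $\rho\in(1-\kappa/2,1)$. The claim about $s$ follows from $q^i\ge\kappa/2$.

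(ii) We use complex contraction, as in Han and Marcus (2006). If $\mathrm{Im}\,y$ has norm at most $\delta$ and $\theta$ is within $\delta'\le\delta$ of $\Theta'$ in $\mathbb C^k$, the Jacobian changes by $O(\delta)$, uniformly in $\mathrm{Re}\,y$. For small $\delta$ it still contracts by a factor $\rho<1$. The strip is invariant once $\rho\delta+C\delta'\le\delta$. Thus $q_n$, and hence $s_n$, is holomorphic and bounded on a fixed complex neighborhood of $\Theta'$, and has the deletion property there. Cauchy's estimates give the claim.

(iii) The update $U_\theta$ depends continuously on $\lambda=\Lambda(\xi)\mathbf 1/\mathbf 1^T\Lambda(\xi)\mathbf 1$, and extends to the closed simplex. At $\lambda=\mathbf 1_i$ it equals $(Q\mathbf 1_i,\nabla Q\mathbf 1_i)$, whatever $u$ is. Every neighborhood of each $\mathbf 1_i$ has positive probability in every state, and $\sum_i|\partial_vQ\mathbf 1_i|^2\ge c|v|^2$. This proves the first claim. The functions $\exp\xi^i$ are linearly independent on a cube, so $\mathbb E_\theta[(v\cdot s_{n+1})^2\mid\xi_{1:n}]\ge c|\eta_nv|^2$. Hence $I$ is positive definite.

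For existence and analyticity, let $I_m(\theta)$ be the mean of $s_ms_m^T$ when the states start from the stationary distribution. This distribution is holomorphic near $\Theta'$. For complex $\theta$ within $\delta'$ of $\Theta'$, the complexified density of $m$ observations has $L^1$ norm at most $C(1+C\delta')^m$. Stationarity and (ii) give $|I_{m+1}-I_m|\le C\rho^m(1+C\delta')^m$. For small $\delta'$, the holomorphic functions $I_m$ therefore converge uniformly. For real $\theta$ their limit is $I$, by (ii) and geometric mixing of the states.

(iv) Delete all but the last $\lceil(n-j)/2\rceil$ observations and use geometric mixing. This gives $|\mathbb E_\theta[X_n\mid\mathcal F_j]-\bar X|\le C\rho^{n-j}$, with a new $\rho<1$. Take $b_j=\sum_{n>j}\mathbb E_\theta[X_n-\bar X\mid\mathcal F_j]$ and $D_n=X_n-\bar X+b_n-b_{n-1}$. This is the decomposition of Gordin (1969). ∎

### A.2 Choices and beliefs

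Suppose that the next state has conditional law $q$, with entries at least $\kappa/2$. A decision rule $g(\xi)$ then has excess error

$$\mathcal L(g,q)=\int\Big[\max_iq^if^i(\xi)-q^{g(\xi)}f^{g(\xi)}(\xi)\Big]d\xi.$$

The quantity $R_n$ is the mean of $\mathcal L(g,\bar q_n)$ with $g=G(z_n,\cdot,\omega_{n+1})$.

(i) If $h(q,\xi)=i$ and $h(\hat q,\xi)=j\ne i$, then $\xi^i-\xi^j$ lies between $\log(q^j/q^i)$ and $\log(\hat q^j/\hat q^i)$. By (A1) this event has $f^j$-probability at most $C|q-\hat q|$. On it the integrand is at most $C|q-\hat q|f^j$.

(ii) Let $K=\log(4/\kappa)$, and let $\omega'$ be uniform on $[-K-1,-K]^{N-1}$. For $i<N$, replace the $i$th coordinate of $\omega'$ by $t\in[-K,K]$. On this segment the optimal choice is $i$ for $t>-x^i$ and $N$ for $t<-x^i$, where $x^i=\log(q^i/q^N)$. Any other choice makes the integrand at least $c|t+x^i|$.

Let $K+\hat x^i$ be the length of the part of the segment on which $g=i$. The rule is then suboptimal on a set of length at least $|\hat x^i-x^i|$. Integrating over $t$ and $\omega'$ gives $\mathcal L(g,q)\ge c\,\mathbb E_{\omega'}|\hat x^i-x^i|^2$. Let $\Gamma$ be the probability vector with log odds $\hat x$, which is a Lipschitz function of $\hat x$. It is tame, because the set whose length we measured consists of boundedly many intervals with tame endpoints (see Appendix A.3).

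(iii) Condition also on $\theta$, and apply both bounds with $q=q_n(\theta)$ and $g=h(\bar q_n,\cdot)$. For this rule $\Gamma=\bar q_n$. ∎

### A.3 Tame families

The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal (van den Dries and Miller, 1994). We use these standard consequences (van den Dries, 1998, Chapters 3, 4, 6, and 7):

- Tameness is preserved by first-order definitions, including composition and differentiation.
- The members of a tame family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals.
- A tame map does not increase dimension, and is $C^1$ outside a closed tame set of zero volume.
- A point can be chosen tamely from each member of a tame family of nonempty sets.

(i) This is a standard volume estimate (Yomdin and Comte, 2004). Thicken $Z_a$ by $[-\delta,\delta]$ in one coordinate direction at a time. At each stage the set belongs to a tame family, so it meets every line in that direction in boundedly many intervals. Each of the $D$ stages therefore adds volume at most $C\delta$.

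(ii) Include the orthogonal projection onto $Y$ in the parameter $a$. Where $\Phi_a$ is $C^1$ and its label is locally constant, $D\Phi_a$ has rank at most $d$. There we choose tamely a unit vector $v_a(x)\in Y\cap\ker D\Phi_a(x)$. Let $Z_a$ consist of the boundary of $B$ and all points that have no neighborhood on which $v_a$ is defined and $C^1$. This set has zero volume.

On each line parallel to an axis, the set off $Z_a$ where a coordinate of $v_a$ has positive derivative consists of boundedly many intervals. The integral of that derivative over each interval is at most $2$, and the same holds for negative derivatives. Hence $\int_{B\setminus Z_a}|Dv_a|\le C$, uniformly in $a$.

Choose $K$ so that $Z_a\cup\{|Dv_a|>K\}$ occupies at most a quarter of $B$ for all $a$. By (i), there is $\delta>0$, independent of $a$, such that $B$ contains a cube of side $2\delta$ disjoint from this set. Let $B_0$ be the concentric open cube of side $\delta$. Let $T$ be the flow of $v_a$ for time $t=\min\{\delta/4,1/(2KD)\}$.

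The flow stays in the larger cube, preserves $\Phi_a$, and moves points parallel to $Y$. Its Jacobian determinant is at least $\exp(-KDt)>1/2$. Finally, $|Tx-x-tv_a(x)|\le Kt^2/2$, so $|Tx-x|\ge t/2$. ∎

### A.4 Observations move every coordinate

We use the Lie algebra method of discrete-time control theory (Jakubczyk and Sontag, 1990). Let $\mathbb A=\mathbb R\oplus\mathbb R^k$, with the product $(a,b)(a',b')=(aa',ab'+a'b)$. An element records a value and a gradient, and is invertible if its value is nonzero. Regard $\mathbf Q=(Q,\nabla Q)$ as an invertible matrix over $\mathbb A$, and $u$ as a vector in $\mathbb A^N$.

By the product rule, Eq. (3) computes

$$\alpha=Mu,\qquad M=\mathbf Q\Lambda_m\cdots\mathbf Q\Lambda_1,$$

in the sense that $\mathbf 1^T\alpha=(L,LS_m)$ for some $L>0$, and $u_m=\alpha/\mathbf 1^T\alpha$. The correspondence between $\alpha$ and $(W_u,L)$ is a diffeomorphism, and multiplying any $\Lambda_j$ by a positive number changes only $L$. We may therefore let the $\Lambda_j$ be arbitrary positive diagonal matrices. It suffices to find one product $M$ at which the derivative of $\alpha$ is onto $\mathbb A^N$ for all $u$.

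**A Lie algebra of perturbations.** Call such products *words*, and let $\mathfrak h$ be the real diagonal matrices. The derivative of $M$ has range $\mathcal V(M)M$, where

$$\mathcal V(M)=\sum_jg_j\mathfrak hg_j^{-1},\qquad g_j=\mathbf Q\Lambda_m\cdots\mathbf Q\Lambda_j.$$

For concatenated words, $\mathcal V(g'M)=\mathcal V(g')+g'\mathcal V(M)g'^{-1}$. Choose $M$ so that $\mathcal V=\mathcal V(M)$ has the largest possible real dimension. Then $\mathcal V(g')\subset g'\mathcal Vg'^{-1}$ for all words $g'$. Take $g'=\mathbf Qg$, with $g$ a word or the identity. Since $\mathcal V(g')\supset\mathbf Q\mathfrak h\mathbf Q^{-1}$, we find $g^{-1}\mathfrak hg\subset\mathcal V$.

Let $\mathfrak g\subset\mathcal V$ be the real span of the spaces $g^{-1}\mathfrak hg$. For each word, $g^{-1}\mathfrak gg\subset\mathfrak g$, with equality by dimension. So $\mathfrak g$ is invariant under conjugation by the group that the words generate. This group contains $\mathbf Q$, all positive diagonal matrices, and hence $g^{-1}\exp(tX)g$ for $X\in\mathfrak h$. Differentiating in $t$ shows that $\mathfrak g$ is a Lie algebra.

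**Its off-diagonal part.** Let $E_{ij}$ be the matrix units, and put $\mathbb A_{ij}=\{a:aE_{ij}\in\mathfrak g\}$ for $i\ne j$. Since $[\mathfrak h,\mathfrak g]\subset\mathfrak g$, the space $\mathfrak g$ splits into joint eigenspaces of $\mathfrak h$. Hence the $(i,j)$ entry of any element of $\mathfrak g$ lies in $\mathbb A_{ij}$. That entry of $\mathbf QE_{ll}\mathbf Q^{-1}$ has value $\epsilon^{il}(Q^{-1})_{lj}$, which is nonzero for some $l$. Thus $\mathbb A_{ij}$ contains an element $(1,b_{ij})$. Single and double commutators give

$$\mathbb A_{ij}\mathbb A_{jl}\subset\mathbb A_{il}\quad(i,j,l\text{ distinct}),\qquad\mathbb A_{ij}\mathbb A_{ji}\mathbb A_{ij}\subset\mathbb A_{ij}.\tag{15}$$

It follows that the subspace $\mathcal N=\{b:(0,b)\in\mathbb A_{ij}\}$ does not depend on $(i,j)$. We claim that $\mathcal N=\mathbb R^k$.

If not, take $v\ne0$ orthogonal to $\mathcal N$, and apply the homomorphism $(a,b)\mapsto(a,v\cdot b)$ to all entries. Each $\mathbb A_{ij}$ becomes the line spanned by $(1,\beta_{ij})$, where $\beta_{ij}=v\cdot b_{ij}$. By Eq. (15), $\beta_{ji}=-\beta_{ij}$ and $\beta_{ij}+\beta_{jl}=\beta_{il}$. Hence $\beta_{ij}=y_i-y_j$ for some $y\in\mathbb R^N$.

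Put $Y=\mathrm{diag}(y)$, and replace every matrix $X$ by $(\mathrm{Id},Y)^{-1}X(\mathrm{Id},Y)$. The resulting Lie algebra contains all real matrices, and the off-diagonal entries of its elements have zero gradient. It is invariant under conjugation by the image of $\mathbf Q$, which is $(Q,ZQ)$ with

$$ZQ=\partial_vQ-YQ+QY.$$

Conjugating $Q^{-1}XQ$, for real $X$, produces $(X,[Z,X])$. So $[Z,X]$ is diagonal for every real $X$. Taking $X=E_{ii}$ and then $X=E_{ij}$ shows that $Z=z\,\mathrm{Id}$. Column sums now give $y^TQ-y^T+z\mathbf 1^T=0$. Multiplying by the stationary distribution yields $z=0$. Since $Q$ is positive, $y$ is constant. Thus $\partial_vQ=0$, which contradicts $v\ne0$.

Therefore $\mathcal V$ contains $aE_{ij}$ for all $a\in\mathbb A$ and $i\ne j$. The entries of $\alpha$ are invertible, so the vectors $aE_{ij}\alpha=a\alpha^j\mathbf 1_i$ span $\mathbb A^N$. This proves Lemma 4. ∎

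### A.5 Every coordinate affects the score

As in Appendix A.1, we allow the normalized likelihood vector $\lambda$ to lie anywhere in the closed simplex. For a triple $(q,\eta,S)$ put $\beta^j=S+\eta^j/q^j$, where $\eta^j$ is the $j$th row of $\eta$. After the two observations $\lambda$ and $\mathbf 1_i$, the score is

$$\frac{\sum_j\epsilon^{ij}\lambda^jq^j\,(\beta^j+\nabla\log\epsilon^{ij})}{\sum_j\epsilon^{ij}\lambda^jq^j}.\tag{16}$$

These values determine the triple. Indeed, $\lambda=\mathbf 1_j$ gives $\beta^j$. For $j\ne l$, the gradient of $\log(\epsilon^{jj}\epsilon^{ll}/(\epsilon^{jl}\epsilon^{lj}))$ is nonzero in both environments. So for $i=j$ or $i=l$, the vectors $\beta^j+\nabla\log\epsilon^{ij}$ and $\beta^l+\nabla\log\epsilon^{il}$ differ. With this $i$ and $\lambda=(\mathbf 1_j+\mathbf 1_l)/2$, Eq. (16) gives $q^j/q^l$. We thus recover $q$, then $S=\sum_jq^j\beta^j$, and finally $\eta$.

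For two distinct triples there is therefore a choice of $(\lambda,\mathbf 1_i)$ with $\Delta_2\ne0$. Let $v$ be the direction of $\Delta_2$. After the observation $\mathbf 1_i$, the two pairs $(q,\eta)$ coincide. By continuity, there are a neighborhood of the given pair of triples and a nonempty open set $A$ of actual observations $(y_1,y_2)$ on which $\Delta_2$ is close to this value and $|u_2-u_2'|$ is as small as we wish.

Lemma 1(i) gives $|\Delta_t-\Delta_2|\le C|u_2-u_2'|$ for all later observations. The set $A$ has positive probability given any states, by (A1). A finite cover of the compact set proves Lemma 5. ∎

### A.6 The flat prior

We may enlarge $\Theta_0$ so that it has interior points. Choose $\kappa$ so that $\Theta_0$ lies in the interior of $\Theta$. Let $\pi$ be the normalized square of a smooth cutoff that is supported in $\Theta$ and equals one near $\Theta_0$. Then (A2) holds, and we can take $\mathcal O\subset\Theta_0$. We show that

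$$\sup_{\theta\in\Theta_0}\mathbb E_\theta|\bar q_n^{\,\mathrm{flat}}-\bar q_n|^2\le C\exp(-cn).\tag{17}$$

For any parameter $\theta'$, including those near the boundary, define

$$T^{ij}(\theta')=\frac1n\sum_{t=2}^n\big[\zeta^i(\xi_t)-\epsilon^{ij}(\theta')\big]\zeta^j(\xi_{t-1}).$$

Under $\mathrm P_{\theta'}$, each term has mean zero given $\mathcal F_{t-2}$. Azuma's inequality, applied to the even and odd terms, gives $\mathrm P_{\theta'}(|T^{ij}(\theta')|\ge\delta)\le C\exp(-cn\delta^2)$, uniformly in $\theta'$.

Fix $\theta\in\Theta_0$. Let $A_n$ be the event that $|T^{ij}(\theta)|\le\delta$ and $n^{-1}\sum_{t<n}\zeta^j(\xi_t)\ge\kappa/2$ for all $i,j$. Its complement has exponentially small $\mathrm P_\theta$-probability. Call $\theta'$ *far* if some entry of $Q(\theta')-Q(\theta)$ exceeds $4\delta/\kappa$ in absolute value. For far $\theta'$, the event $A_n$ forces some $|T^{ij}(\theta')|\ge\delta$. Hence

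$$\mathbb E_\theta\Big[\int_{\mathrm{far}}\frac{L_n(\theta')}{L_n(\theta)}d\theta';\ A_n\Big]=\int_{\mathrm{far}}\mathrm P_{\theta'}(A_n)\,d\theta'\le C\exp(-cn).$$

The integral of the same ratio over $|\theta'-\theta|\le1/n$ is at least $cn^{-k}$, because $|S_n|\le Cn$. So both posteriors give the far parameters exponentially small expected mass. For small $\delta$ both priors are constant on the remaining parameters, and Eq. (17) follows.

The upper bounds of Proposition 3 follow from Eq. (17) and Section 4. For the lower bounds, apply the argument of Appendix A.2(ii) on the event that all entries of $\bar q_n^{\,\mathrm{flat}}$ are at least $\kappa/2$. By Eq. (17), the excess error under the flat prior is at least $c\,\mathcal E_n-C\exp(-cn)$, and Section 5 applies. ∎

This argument also shows that under (A1) the flat-prior posterior concentrates at the true rates whenever $Q$ is positive, contrary to a conjecture of Radillo et al. (2017). Posterior consistency of this kind is known for hidden Markov models (de Gunst and Shcherbakova, 2008).
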